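# Optimal Approximation Factors for Submodular Programs with Discounted Costs of Unbounded Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iyer and Bilmes gave near-optimal algorithms for four hard submodular programs when the cost is a sum of a few concave over modular functions. They asked what can be guaranteed when the number of terms is unrestricted. We determine the optimal exponent for constrained minimization. If the concave functions grow at least like $y^a$, we obtain a factor $O(n^{(1-a)/2})$ under any constraint that admits linear minimization. For square-root discounts, this improves $n^{1/2}$ to $n^{1/4}$. A factor $n^{(1-a)/2-\epsilon}$ is NP-hard, even when the terms have disjoint supports and linear costs can be minimized by dynamic programming. The algorithm extends to every monotone submodular cost: it pays at most a constant times the price of buying the optimum in $\sqrt n$ random batches. In the value oracle model, its exponent is optimal for all four programs. Finally, explicit sums of concave functions admit the smaller factor $\tilde O(n^{(1-a)/3})$ for the cover, knapsack and ratio programs.

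## 1 Introduction

Submodular functions are the standard model of costs with economies of scale. Let $V$ be a set of $n$ elements, and write $f(v\mid S)=f(S\cup\{v\})-f(S)$. The function $f$ is *monotone submodular* if these gains are nonnegative and do not increase as $S$ grows. Throughout, $f$ and $g$ are monotone submodular and vanish on the empty set. We study the four programs of [1]:

$$
\begin{aligned}
&\text{Problem 1: } \min\{f(X) : X\in\mathcal C\}, &&\text{Problem 2: } \min\{f(X) : g(X)\ge c\},\\
&\text{Problem 3: } \max\{g(X) : f(X)\le b\}, &&\text{Problem 4: } \min\{f(X)/g(X) : g(X)>0\}.
\end{aligned}
$$

Here $g$ is given by a value oracle, and nonnegative linear costs can be minimized over $\mathcal C$ in polynomial time.

All four have oracle lower bounds of order nearly $\sqrt n$. Iyer and Bilmes [1] avoid these bounds for costs $f(X)=\sum_{i=1}^k\psi_i(w_i(X))$ of small *rank* $k$. They close by asking for better algorithms without the rank restriction. We show that the answer depends on how much of a set's cost survives random sampling.

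**Definition 1.** For $t\in(0,1]$, let $f_t(X)=\mathbb E f(X\cap R)$, where $R$ contains each element independently with probability $t$. The function $f$ has *exponent* $a\in[0,1)$ if $f_t(X)\le t^af(X)$ for all $X$ and $t$.

An *explicit cost with exponent $a$* is a function $f(X)=\sum_{i=1}^k\psi_i(w_i(X))$ of any rank, given by nonnegative weights $w_i$ and routines evaluating the $\psi_i$. Each $\psi_i$ is concave and nondecreasing, with $\psi_i(0)=0$ and $\psi_i(ty)\le t^a\psi_i(y)$ for $t\in(0,1]$.

By Jensen's inequality, the second notion is a special case of the first. The discount $y^a$ has exponent $a$. The case $a=0$ imposes no restriction, and includes $\log(1+y)$ and $\min(y,1)$.

The best general guarantee we know of in earlier work is $\tilde O(n^{\min\{1/2,\,1-a\}})$. Our results are as follows.

| Cost | Problems | Approximation factor | Lower bound |
|---|---|---|---|
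| Value oracle | 1–4 | $O(n^{(1-a)/2})$, Theorem 3 | $\tilde\Omega(n^{(1-a)/2})$, Theorem 6 |
| Explicit | 1 | $O(n^{(1-a)/2})$, Theorem 3 | $n^{(1-a)/2-\epsilon}$ unless P = NP, Theorem 9 |
| Explicit | 2–4 | $\tilde O(n^{(1-a)/3})$, Theorem 5 | No matching bound is claimed |

Two applications illustrate the improvement.

**Cooperative cuts and matchings:** These models discount edges of the same type [1, 8]. With square-root discounts, we obtain a factor $O(n^{1/4})$ for any number of types, where $n$ counts edges. The types may overlap.

**Sensor placement and feature selection:** These are instances of Problems 2 and 3 in which $g$ measures information. With square-root discounts, we come within $\tilde O(n^{1/6})$ of the optimal cost. With arbitrary concave discounts, the factor is $\tilde O(n^{1/3})$.

## 2 Background & Existing Algorithms

Let $X^*$ denote an optimal solution. For Problems 2 and 3 we use bicriteria guarantees, as in [1, 5]. A set $\hat X$ has *cost factor* $\sigma$ and *coverage factor* $\rho$ for Problem 2 if $f(\hat X)\le\sigma f(X^*)$ and $g(\hat X)\ge\rho c$. For Problem 3, the conditions are $f(\hat X)\le\sigma b$ and $g(\hat X)\ge\rho g(X^*)$.

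**Supergradient based algorithm (SGA):** This method optimizes modular upper bounds on $f$. Its first iterate costs at most $\sum_{v\in X^*}f(v)$. This gives the curvature bounds of [4], and a factor $O(|X^*|^{1-a})$ for the discount $y^a$.

**Ellipsoidal approximation (EA):** Every monotone submodular function is within $O(\sqrt n\log n)$ of the square root of a modular function [2]. This yields factors $\tilde O(\sqrt n)$ for all four problems [4, 5, 6].

**Piecewise linear approximation (PLA):** The algorithm of [1] replaces each $\psi_i$ by a minimum of affine functions and tries every combination of pieces. It loses only $1+\epsilon$ in the cost, but its running time is exponential in $k$.

**Lower bounds:** The oracle bounds of [3, 7] hide a set inside the cost function, so they do not apply to explicit costs. Explicit costs include minimum label path, label cut and Red-Blue Set Cover. For these, the published NP-hardness factors we know of are subpolynomial [9, 10, 11]. Polynomial factors are known under Dense versus Random conjectures [12, 13, 14].

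## 3 Improved Algorithms for Costs of Unbounded Rank

An *affine bound* is a function $\ell(Y)=c_0+\sum_{v\in Y}m_v$, with nonnegative coefficients, such that $f(Y)\le\ell(Y)$ for all $Y$. Both of our algorithms build polynomially many affine bounds from $f$ alone. We always include the bound $\sum_{v\in Y}f(v)$, which is exact on sets of cost zero.

### 3.1 The thinned supergradient algorithm

Our first algorithm, TSA, linearizes $f$ at a sparse random sample of a set $S$. It chooses $S$ by submodular minimization.

**Lemma 1.** *Let $t=n^{-1/2}$. A randomized polynomial-time algorithm constructs $O(n\log n)$ affine bounds such that, with probability at least $1-2^{-n}$, every $X\subseteq V$ has a bound with*
$$\ell(X)\le14\sqrt n\,f_t(X).$$
*For an explicit cost with exponent $a$, a deterministic construction gives $\ell(X)\le14\,n^{(1-a)/2}f(X)$.*

*Proof.* We construct one bound for each positive number $F=2^jf(v)$, where $v\in V$ and $|j|\le\lceil\log_2n\rceil+1$. Let $U=\{v:f(v)\le F/t\}$. Draw independent samples $R_1,\dots,R_N$ at rate $t$, and put
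$$\hat f(S)=\frac1N\sum_{j}f(S\cap R_j).$$
This function is monotone submodular. In polynomial time [20], find $S\subseteq U$ minimizing $\hat f(S)-2tF|S|$. Set
$$c_0=\hat f(S),\qquad m_v=\frac1N\sum_jf(v\mid S\cap R_j).$$
Averaging the inequalities $f(Y)\le f(S\cap R_j)+\sum_{v\in Y}f(v\mid S\cap R_j)$ shows that this is an affine bound. Note also that $m_v\le f(v)$.

The values of $f$ on subsets of $U$ lie in $[0,n^{3/2}F]$. By Hoeffding's inequality and a union bound, $N=O(n^6)$ samples give the following event with probability at least $1-2^{-n}$. For every $F$, every $S\subseteq U$ and every $v\in U$, both averages above are within $F/n$ of their expectations. Assume this event.

Fix $X$ with $f(X)>0$. If $v$ is its most expensive element, then $tf(v)\le f_t(X)\le nf(v)$. Hence some $F$ satisfies $f_t(X)\le F\le2f_t(X)$, and for this value $X\subseteq U$. We bound three contributions to $\ell(X)$.

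*The constant term.* Comparing $S$ with the empty set gives $c_0\le2tFn=2\sqrt nF$.

*Elements of $S$.* For $v\in S$, independence gives
$$\mathbb Ef(v\mid S\cap R)\le\mathbb Ef\big(v\mid(S\cap R)\setminus\{v\}\big)=f_t(v\mid S\setminus\{v\})/t.$$
Since $f_t$ is monotone submodular, $\sum_{v\in X\cap S}f_t(v\mid S\setminus\{v\})\le f_t(X)$. Therefore $m(X\cap S)\le F/t+F\le2\sqrt nF$.

*Elements outside $S$.* Let $Y=X\setminus S$. Comparing $S$ with $S\cup Y$ gives
$$2tF|Y|\le\hat f(S\cup Y)-\hat f(S)\le\hat f(Y)\le2F,$$
so $|Y|\le1/t$. For each $v\in Y$, the event $Y\cap R=\{v\}$ thus has probability $t(1-t)^{|Y|-1}\ge t/e$. It follows that
$$m(Y)\le\sum_{v\in Y}f(v)\le e\,f_t(Y)/t\le e\sqrt nF.$$

In total, $\ell(X)\le7\sqrt nF\le14\sqrt nf_t(X)$.

For an explicit cost, replace $\hat f$ by $\varphi(S)=\sum_i\psi_i(t\,w_i(S))$. Take $m_v=\varphi(v\mid S\setminus\{v\})/t$ for $v\in S$, and $m_v=f(v)$ otherwise. To see that this is an affine bound, consider a term with $w_i(S)>0$, and let $\lambda_i$ be the right derivative of $\psi_i$ at $t\,w_i(S)$. For $Y\subseteq S$ and $v\in S$, concavity gives
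$$\psi_i(w_i(Y))\le\psi_i(t\,w_i(S))+\lambda_iw_i(Y),\qquad t\lambda_iw_i(v)\le\psi_i(t\,w_i(S))-\psi_i(t\,w_i(S\setminus\{v\})).$$
Subadditivity handles elements outside $S$. Since $f_t\le\varphi\le t^af$, the three estimates above hold with $\varphi(X)\le F\le2\varphi(X)$ and give the claim. ∎

For Problems 2–4 we may combine several bounds in one solution. Say that $X$ has *price at most $B$* if it can be partitioned into sets $X_j$ with $\sum_j\ell_j(X_j)\le B$, for some bounds $\ell_j$ in the collection. The collection has *distortion* $\alpha$ if every $X$ has price at most $\alpha f(X)$.

**Lemma 2.** *A polynomial-size collection with distortion $\alpha$ gives the following in polynomial time:*

- *cost factor $O(\alpha)$ and coverage factor $1-1/e$ for Problems 2 and 3;*
- *factor $O(\alpha(1+\log c))$ with full coverage for Problem 2, when $g$ and $c$ are integral;*
- *factor $O(\alpha)$ for Problem 4.*

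*Proof.* Given $B>0$, we first find $\hat X$ with $f(\hat X)\le5B$ and $g(\hat X)\ge(1-1/e)g(X)$ for every $X$ of price at most $B$.

Start with $\hat X=\emptyset$. For each bound $\ell$ and each $B'\in\{B/n,2B/n,\dots,B\}$ with $\ell(\emptyset)\le B'$, maximize $g(\hat X\cup Y)-g(\hat X)$ subject to $\ell(Y)\le B'$. This is a submodular knapsack problem, solvable within $1-1/e>1/2$ [19]. Add the set with the largest ratio of gain to $B'$. Repeat until the chosen budgets total at least $4B$. They then total at most $5B$, so $f(\hat X)\le5B$ by subadditivity.

Round the price of each part of $X$ up to a positive multiple of $B/n$. The rounded prices total at most $2B$, while the gains of the parts total at least $g(X)-g(\hat X)$. A step with budget $B'$ therefore gains at least $\frac{B'}{4B}(g(X)-g(\hat X))$. The final deficit is at most $g(X)/e$.

For Problem 3, take $B=\alpha b$. For Problems 2 and 4, try all positive $B=\alpha2^jf(v)$ with $0\le j\le\lceil\log_2n\rceil$. If $f(X^*)>0$, one of these lies in $[\alpha f(X^*),2\alpha f(X^*)]$. If $f(X^*)=0$, the set of all zero-cost elements is optimal. For full coverage, repeat the procedure $\lfloor\ln c\rfloor+1$ times on the residual of $\min(g,c)$. ∎

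**Theorem 3.** *For every monotone submodular $f$, TSA finds with high probability a solution to Problem 1 satisfying*
$$f(\hat X)\le14\sqrt n\,\min_{X\in\mathcal C}f_{1/\sqrt n}(X).\tag{1}$$
*If $f$ has exponent $a$, this is a $14\,n^{(1-a)/2}$-approximation, and the guarantees of Lemma 2 hold with $\alpha=14\,n^{(1-a)/2}$. For explicit costs, these factors are achieved deterministically.*

*Proof.* Minimize each bound of Lemma 1 over $\mathcal C$, and return the minimizer of least cost. Then $f(\hat X)\le\ell(X)$ for every bound $\ell$ and every $X\in\mathcal C$. The claims follow from Lemmas 1 and 2. ∎

When $n$ is a square, $\sqrt n\,f_{1/\sqrt n}(X)$ is the expected cost of splitting $X$ at random into $\sqrt n$ batches and paying for each separately. It is at most $\sum_{v\in X}f(v)$ and at most $\sqrt nf(X)$. Thus (1) contains the guarantees of both SGA and EA, up to a constant.

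Svitkina and Fleischer [3] earlier combined sampling with submodular minimization under a cardinality constraint. Our choice of $S$ also resembles the step of buying widely shared labels in [9, 10]. Here the gain comes from thinning $S$ before paying for it.

### 3.2 A smaller exponent for Problems 2–4

For explicit costs, we can do better by pricing different parts of a solution with different bounds.

**Lemma 4.** *For an explicit cost with exponent $a$, a collection with distortion $O(n^{(1-a)/3}\log^4n)$ can be constructed in deterministic polynomial time.*

*Proof.* Put $A=\lceil n^{1/3}\rceil$ and $H=1+\ln n$.

*Reduction to truncations.* As in PLA, interpolate each $\psi_i$ linearly. Use the breakpoints $0$ and $2^jw_i(v)$, for $v\in V$ and $0\le j\le\lceil\log_2n\rceil$, and keep the interpolant constant after the last one. The interpolant never exceeds $\psi_i$. It is at least $\psi_i/2$ at each positive value $w_i(X)$, because a breakpoint lies in $(w_i(X)/2,w_i(X)]$.

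Twice the interpolant is a nonnegative combination of truncations. We therefore obtain polynomially many numbers $B_j>0$ and nonnegative modular functions $u_j$ such that $\tilde f(X)=\sum_j\min(B_j,u_j(X))$ satisfies
$$f\le\tilde f\le2f,\qquad\sum_j\min\big(B_j,u_j(X)/A\big)\le2A^{-a}f(X).\tag{2}$$
Capping each $u_j(v)$ at $B_j$ preserves (2), so assume $u_j(v)\le B_j$.

*A buying procedure.* The procedure $\mathrm{Buy}(T,\theta,\gamma)$ starts with no terms bought. Let $r(v)$ be the sum of $u_j(v)$ over the unbought terms. Call $v$ *active* if $v\in T$, $\tilde f(v)\le n\theta$ and $r(v)>\theta$. For active $v$, put $s_j(v)=u_j(v)/r(v)$. Buy terms one at a time, each violating the following inequality, until
$$\sum_{v\text{ active}}s_j(v)<B_j/\gamma\quad\text{for every unbought }j.\tag{3}$$
The run defines an affine bound: $c_0$ is the sum of the bought $B_j$, and $m_v$ is the final $r(v)$.

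Charge $\gamma s_j(v)$ to each active $v$ when $j$ is bought. These charges pay for $B_j$. The purchase multiplies $r(v)$ by $1-s_j(v)\le e^{-s_j(v)}$. Hence the charges to $v$ before its last one total at most $\gamma\ln n$, and
$$c_0\le\gamma|T|H.\tag{4}$$

*Pricing half of a set.* Fix $X$ with $f(X)>0$ and $|X|=M$. Choose $F$ with $2A^{-a}f(X)\le F\le4A^{-a}f(X)$, and put $\theta=8AF/M$. Every $v\in X$ satisfies $\tilde f(v)\le AF\le n\theta$.

Call $j$ *saturated* if $u_j(X)\ge AB_j$. By (2), the saturated $B_j$ total at most $F$, and the unsaturated $u_j(X)$ total at most $AF$. Set aside each $v\in X$ whose unsaturated $u_j(v)$ total more than $\theta/2$. There are at most $M/4$ such elements. In any run, every other active $v\in X$ satisfies
$$\sum_{j\text{ saturated and unbought}}s_j(v)\ge\tfrac12.\tag{5}$$

First run $\mathrm{Buy}(V,\theta,AF/n)$. Its constant term is at most $AFH$. Assign to this bound every $v\in X$ with $r(v)\le\theta$.

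Let $Y$ be the elements of $X$ that are neither assigned nor set aside, and suppose $|Y|\ge M/4$. They are all active at the end of the first run. By (5), some saturated term $j$, unbought in that run, has $s_j(Y)\ge B_jM/(8F)$. Sort the values $s_j(v)$, $v\in Y$, in decreasing order. For some $i$, the $i$th value $\tau$ satisfies $i\tau\ge s_j(Y)/H$. Let
$$T=\{v\text{ active}:s_j(v)\ge\tau\},\qquad K=|T\cap Y|.$$
Then $\tau K\ge B_jM/(8FH)$. We also have $\tau\le B_j/\theta$, and (3) gives $\tau|T|\le B_jn/(AF)$. Consequently
$$K\ge A/H,\qquad|T|/K\le8Hn/(AM).$$

Now run $\mathrm{Buy}(T,\theta,4F/K)$. By (4), its constant term is at most $32H^2nF/(AM)$. If $K'$ elements of $T\cap Y$ remain active, then (3) and (5) give $K'/2\le K/4$. So at least $K/2\ge A/(2H)$ elements of $T\cap Y$ end with $r(v)\le\theta$. Assign them to this bound. The constant term per assigned element is at most
$$64H^3nF/(A^2M)\le64H^3AF/M.$$

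Repeat, always choosing $T$ from the first run, until $|Y|<M/4$. At least half of $X$ is then assigned, at total price at most
$$AFH+64H^3AF+M\theta=O(H^3A^{1-a})f(X).$$

*The collection.* Applying this argument $O(\log n)$ times prices all of $X$. We may always take $F=2^if(v)$ with $|i|\le\lceil\log_2n\rceil+2$. Every run is determined by $F$, $M$, $j$, $\tau$ and $K$, each of which has polynomially many possible values. The collection of all these runs does not depend on $X$. ∎

Combining Lemmas 2 and 4 gives our second algorithmic result.

**Theorem 5.** *For an explicit cost with exponent $a$ and any monotone submodular $g$, the guarantees of Lemma 2 hold deterministically with $\alpha=O(n^{(1-a)/3}\log^4n)$.*

Taking $g$ to be a matroid rank function extends this to Problem 1 under cardinality, spanning tree and matroid base constraints, with one more logarithmic factor.

The closest earlier result is the $\tilde O(n^{1/3})$-approximation of Chlamtáč, Makarychev and Vakilian [14] for Red-Blue Set Cover, where $f$ and $g$ are coverage functions. The idea of buying popular terms and then working inside the support of one remaining term is theirs. Lemma 4 makes this step independent of $g$ and sensitive to $a$. For coverage costs under a cardinality constraint, [13] gives the better factor $n^{1/4+\epsilon}$.

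## 4 Matching Lower Bounds

### 4.1 Value oracles

We superpose the functions of Svitkina and Fleischer [3] over all scales.

**Theorem 6.** *Fix $a\in[0,1)$. On functions with exponent $a$, every randomized algorithm that makes polynomially many value queries has factor $\Omega(n^{(1-a)/2}/\log^3n)$ for Problems 1 and 4. The same lower bound holds for $\sigma/\rho$ in Problems 2 and 3. For Problem 1, it holds for each of cuts, paths, spanning trees and perfect matchings in multigraphs with $n$ edges.*

*Proof.* Split $V$ into $r=\sqrt n$ groups of size $r$. Let $\mathcal C$ consist of the sets with exactly one element from each group, and let $g(X)$ count the groups that $X$ meets. These sets are:

- the minimal $s$–$t$ cuts of $r$ internally disjoint paths;
- the end-to-end paths, and also the spanning trees, of a chain of bundles of parallel edges;
- the perfect matchings of $r$ disjoint bundles.

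Choose $Z\in\mathcal C$ uniformly. Let $\beta=\log_2^2n$, with $n$ large enough that $6\le\beta\le r$. Define
$$M_s(X)=\min\big\{rs,\ |X\setminus Z|+\min(|X\cap Z|,\beta s)\big\},\qquad f^Z(X)=\int_1^\infty s^{a-2}M_s(X)\,ds.$$
Each $M_s$ is monotone submodular. By Jensen's inequality, sampling at rate $t$ gives $\mathbb EM_s(X\cap R)\le tM_{s/t}(X)$. A change of variable yields
$$f^Z_t(X)\le t^a\int_{1/t}^\infty s^{a-2}M_s(X)\,ds\le t^af^Z(X),$$
so $f^Z$ has exponent $a$. Splitting the integral at $s=r/\beta$ gives $f^Z(Z)=O(r^a\log^3n)$. This value does not depend on $Z$.

For fixed $X$, the count $|X\cap Z|$ is a sum of independent indicators with mean $|X|/r$. By a Chernoff bound, it is at most $\beta\max(1,|X|/r)$ except with probability $2^{-\beta}$. On this event, $M_s(X)=\min(rs,|X|)$ for all $s\ge1$. Indeed, if $rs\ge|X|$, then $|X\cap Z|\le\beta s$. If $rs<|X|$, then
$$|X\setminus Z|+\beta s\ge(1-\beta/r)|X|+\beta s\ge rs.$$

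Fix the algorithm's random bits and run it on $f^0(X)=\int_1^\infty s^{a-2}\min(rs,|X|)\,ds$. With probability $1-n^{-\omega(1)}$, the functions $f^Z$ and $f^0$ agree on all its queries and on its output $\hat X$. In that case $f^Z(\hat X)\ge g(\hat X)$. But $f^Z(Z)/g(Z)=O(r^{a-1}\log^3n)$. Taking $c=r$ and $b=f^Z(Z)$ proves all the claims. ∎

### 4.2 Explicit costs

We now match Theorem 3 without hiding anything in the cost. A *sequence labeling constraint* has ground set $V=[T]\times\Sigma$. It is given by a layered nondeterministic automaton, that is, a layered directed graph whose arcs carry symbols of $\Sigma$. A word $\omega$ read along a path from source to sink gives the feasible set $\{(i,\omega_i):i\in[T]\}$. Linear costs are minimized exactly by a shortest path computation.

The cost discounts repeated use of a symbol:
$$f(X)=\sum_{\varsigma\in\Sigma}\psi\big(|X\cap([T]\times\{\varsigma\})|\big),\qquad\psi(y)=\min(y,y^a).\tag{6}$$
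This is an explicit cost with exponent $a$, rank $k=|\Sigma|$, unit weights and disjoint supports.

We use the expanders of Guruswami, Umans and Vadhan [15]. Let $q$ and $h$ be powers of two. Let $E$ be irreducible of degree $\nu$ over $\mathbb F_q$; it can be found deterministically [21]. For a polynomial $P$ of degree less than $\nu$ and a *seed* $y\in\mathbb F_q$, define
$$\Gamma(P,y)=\big(y,\ P(y),\ (P^h\bmod E)(y),\ \dots,\ (P^{h^{m-1}}\bmod E)(y)\big)\in\mathbb F_q^{m+1}.$$
Their Theorem 3.3 states that every set $\mathcal B$ of at most $h^m$ polynomials satisfies
$$|\Gamma(\mathcal B,\mathbb F_q)|\ge\big(q-(\nu-1)(h-1)m\big)|\mathcal B|.\tag{7}$$
Since $h$ is a power of the characteristic, the last $m$ coordinates are additive in $P$, as observed by Cheraghchi [16].

**Lemma 7.** *Let $S\subseteq\mathbb F_q^{m+1}$ satisfy $|S|<h^m$, and let $\Delta>\nu hm$ be an integer. At most $|S|$ polynomials $P$ have $\Gamma(P,y)\in S$ for $\Delta$ or more seeds $y$.*

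*Proof.* Otherwise take a set $\mathcal B$ of $|S|+1$ such polynomials. Then
$$|\Gamma(\mathcal B,\mathbb F_q)|\le|S|+(q-\Delta)|\mathcal B|<(q-\nu hm)|\mathcal B|,$$
contradicting (7). ∎

To reach the exponent $1/2$, the word length and the alphabet size must both be nearly as small as the gap. The next lemma achieves this.

**Lemma 8.** *Fix an integer $p\ge7$. Given a 3-CNF formula, one can construct in deterministic polynomial time an integer $z\ge2$ and a sequence labeling constraint with*
$$T\le z^{p^2+4p+2},\qquad|\Sigma|=z^{(p+1)^2},$$
*that has the following properties.*

- *If the formula is satisfiable, some accepted word uses at most $z^{2p+2}$ distinct symbols.*
- *If it is unsatisfiable, every accepted word uses at least $z^{p^2}$ distinct symbols.*

*Proof.* Let the formula have $M$ clauses, and put $\nu=3M$. Let $z$ be the least power of two exceeding $\nu p^3$. Put $L=z^{p^2}$ and $d=p+3$.

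*Encoding assignments.* A vector $x\in\mathbb F_2^\nu$ gives a value to each variable occurrence, in $M$ blocks of three bits. Call $x$ *locally valid* if each block satisfies its clause. Let $x^{(j)}$ keep the first $j$ blocks and set the others to zero. Let $\pi(i)$ be the first occurrence of the variable at position $i$, and define
$$D_x(Y)=\sum_{i=1}^\nu(x_i+x_{\pi(i)})Y^{i-1}.$$
This polynomial is additive in $x$. The formula is satisfiable exactly when some locally valid $x$ has $D_x=0$.

We use two expanders, both with $h^m=L$:

| | Degree of $E$ | $q$ | $h$ | $m$ |
|---|---|---|---|---|
| $\Gamma_1$ | $\nu$ | $q_1=z^p$ | $z$ | $p^2$ |
| $\Gamma_2$ | $p^2+1$ | $q_2=z^{p+1}$ | $z^p$ | $p$ |

A vector $x$ is an input to $\Gamma_1$ through the polynomial $\sum_ix_iY^{i-1}$. Since $q_2\ge q_1$, we can identify the outputs of $\Gamma_1$ with distinct inputs of $\Gamma_2$. The alphabet is $\Sigma=\mathbb F_{q_2}^{p+1}$, the output space of $\Gamma_2$.

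*The constraint.* For a tuple $\mathbf y=(y_1,\dots,y_d)\in\mathbb F_{q_1}^d$, let $W(x,\mathbf y)$ be the word with symbols
$$\Gamma_2\big(\Gamma_1(x^{(j)},y_l),\,y'\big),\qquad j\in[M],\ l\in[d],\ y'\in\mathbb F_{q_2},$$
listed in lexicographic order of $(j,l,y')$. Define
$$\mathcal L_{\mathbf y}=\{W(x,\mathbf y):x\text{ is locally valid and }D_x(y_1)=\dots=D_x(y_d)=0\}.$$
An accepted word is a concatenation of one word from each $\mathcal L_{\mathbf y}$, in a fixed order of the tuples. Different tuples may use different vectors $x$. Since $Md\le z$, the length is $T=q_1^dMdq_2\le z^{p^2+4p+2}$.

Within the segment for $\mathbf y$, the automaton stores its position and the values $\Gamma_1(x^{(j)},y_l)$ and $D_{x^{(j)}}(y_l)$ for $l\in[d]$. On entering a block, it guesses a satisfying assignment of that clause. By additivity, this guess suffices to update the stored values, which in turn determine the block's symbols. At the end of the segment, it requires the $d$ values of $D_x$ to vanish, and resets. The state contains a constant number of field elements, so the automaton has size $z^{O_p(1)}$.

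*Completeness.* Use the same satisfying assignment for every tuple. Each symbol is then determined by a triple $(j,y_l,y')$. There are $Mq_1q_2\le z^{2p+2}$ such triples.

*Soundness.* Suppose the formula is unsatisfiable and an accepted word uses a set $S'$ of fewer than $L$ symbols. Let $S$ consist of the outputs $\zeta$ of $\Gamma_1$ such that $\Gamma_2(\zeta,y')\in S'$ for every $y'$. Since $q_2>(p^2+1)z^pp$, Lemma 7 gives $|S|<L$.

For a vector $x$, let $G(x)=\{y:\Gamma_1(x,y)\in S\}$. Call $x$ *popular* if $|G(x)|\ge z^2$. Since $z^2>\nu zp^2$, Lemma 7 shows that fewer than $L$ vectors are popular.

Consider any tuple $\mathbf y$ and a vector $x$ that produces its segment. Every $y_l$ lies in $G(x^{(j)})$ for every $j\in[M]$. There are two cases.

1. The vector $x$ is popular. There are fewer than $L$ choices for $x$. By unsatisfiability $D_x\ne0$, so $D_x$ has fewer than $\nu<z^2$ roots. All entries of $\mathbf y$ are roots. This case accounts for at most $Lz^{2d}$ tuples.

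2. The vector $x$ is not popular. Let $j\ge1$ be least such that $x^{(j)}$ is not popular. Then $x^{(j-1)}$ is zero or popular, which leaves at most $L$ choices for it. There are $M$ choices for $j$ and at most seven for the next block. All entries of $\mathbf y$ lie in $G(x^{(j)})$, which has fewer than $z^2$ elements. This case accounts for at most $7MLz^{2d}$ tuples.

Every tuple falls into one of these cases, so
$$z^{pd}\le8MLz^{2d}<z^{p^2+1+2d}.$$
But $(p-2)d=p^2+p-6\ge p^2+1$, a contradiction. ∎

**Theorem 9.** *Fix $a\in[0,1)$ and a sufficiently small $\epsilon>0$. Problem 1 with cost (6) and a sequence labeling constraint is NP-hard to approximate within $n^{(1-a)/2-\epsilon}$.*

*With the same discount on disjoint groups of edges, the minimum cost directed $s$–$t$ path is NP-hard to approximate within $|X^*|^{1-a-\epsilon}$. Both this problem and minimum cost bipartite perfect matching are NP-hard to approximate within $k^{1-a-\epsilon}$.*

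*Proof.* Apply Lemma 8. By concavity, a word with $K$ distinct symbols costs between $K$ and $K^{1-a}T^a$. The optimum is therefore at most $z^{ap^2+4p+2}$ for satisfiable formulas, and at least $z^{p^2}$ for unsatisfiable ones. The ratio is
$$z^{(1-a)p^2-4p-2},\qquad\text{while}\qquad n=T|\Sigma|\le z^{2p^2+6p+3}.$$
For a large enough constant $p$, the ratio exceeds each of $n^{(1-a)/2-\epsilon}$, $T^{1-a-\epsilon}$ and $|\Sigma|^{1-a-\epsilon}$.

For paths, use the automaton's graph and group its arcs by symbol. Every path from source to sink has $T$ arcs and costs as much as its word.

For matchings, take a left copy of each node except the sink, and a right copy of each node except the source. Each arc joins the left copy of its tail to the right copy of its head. Join the two copies of each internal node by an edge of weight zero. Because the graph is acyclic, perfect matchings correspond to source-to-sink paths of the same cost. ∎

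Thus the exponent of TSA is optimal for explicit costs. So is the exponent of SGA, when the guarantee is measured by solution size.

The second expander follows the use of dispersers by Umans [17] to shrink the universe in monotone minimization problems. Dobzinski and Vondrák [18] used list-decodable codes to turn oracle bounds into computational ones for succinct submodular functions. Code-based reductions have also recently given polynomial hardness for closest vector problems; see [22]. In Lemma 8, the gap comes from encoding every prefix of an assignment and counting the first prefixes that are not popular.

## 5 Conclusions

Without the low rank assumption, the optimal exponent for Problem 1 is $(1-a)/2$. It is the same for disjoint groups with one common discount as for arbitrary submodular costs with exponent $a$. For Problems 2–4, it remains optimal in the oracle model, but explicit costs admit a strictly smaller exponent.

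Two questions are not settled here. First, our NP-hardness bound in terms of $n$ uses sequence labeling constraints, whose automata are polynomially larger than the ground set. For explicit costs on ordinary cuts, paths or matchings, an algorithm that exploits the graph might achieve a smaller exponent in the number of edges. Second, we do not determine the optimal exponent for Problems 2–4 with explicit costs.
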